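# A Memoryless Channel on Which the Smooth 0-Divergence Converse Has Third-Order Term log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** The channel coding bounds of Wang, Colbeck and Renner require maximizing the smooth 0-divergence over input distributions. This maximization is carried out here, to within a constant number of bits, for a family of nonsingular memoryless channels, the smallest of which has eight letters. At any fixed error probability it raises both bounds by $\frac12\log n+O(1)$ above their values for the uniform, capacity-achieving input. The achievability bound thereby becomes optimal up to a constant. The converse acquires the third-order term $\log n$, the largest possible for a discrete memoryless channel with positive minimal dispersion. The gain is obtained from inputs that are uniform on two-level linear codes. Inputs of sufficiently high min-entropy rate gain at most a constant, as do all permutation-invariant inputs on the eight-letter channel.

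## I. Introduction

We study $n$ uses of a discrete memoryless channel (DMC) $W$. Let $M_n^*(\epsilon)$ be the largest size of a code with average error probability at most $\epsilon\in(0,1)$. Logarithms are to base 2. The smooth 0-divergence between distributions $P$ and $Q$ on a finite set is

$$D_0^\epsilon(P\|Q)=\max\Big\{-\log\sum\Phi\,Q\;:\;0\le\Phi\le1,\ \sum\Phi\,P\ge1-\epsilon\Big\}.$$

With $P_X$ ranging over all distributions on input sequences of length $n$, put

$$\overline D_n(\epsilon)=\sup_{P_X}D_0^\epsilon(P_{XY}\|P_X\times P_Y),\qquad \underline D_n(\epsilon)=\sup_{0\le\epsilon'<\epsilon}\Big\{\overline D_n(\epsilon')-\log\frac1{\epsilon-\epsilon'}\Big\}.$$

Wang, Colbeck and Renner [1, Theorems 1 and 2] proved that

$$\underline D_n(\epsilon)\le\log M_n^*(\epsilon)\le\overline D_n(\epsilon).\tag{1}$$

They observed that the supremum over $P_X$ is hard to compute, and they evaluated their example, a binary symmetric channel (BSC), at the uniform input. Our question is how much the supremum can matter. This determines both how much the achievability bound can gain from a better input and how much the converse can lose.

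The natural scale is the third-order term. Let

$$A_n=nC+\xi_\epsilon\sqrt{nV},$$

where $C$ is the capacity, $V$ the $\epsilon$-dispersion [2], and $\xi_\epsilon$ the $\epsilon$-quantile of the standard Gaussian distribution. If $V>0$, Strassen's expansion [3] shows that the best capacity-achieving i.i.d. input gives $A_n+\frac12\log n+O(1)$ in the converse expression and $A_n+O(1)$ in the achievability bound. For channels with positive reverse dispersion, $\log M_n^*=A_n+\frac12\log n+O(1)$ [4], [5]. On such channels the i.i.d. evaluation suggests that the converse is accurate and the achievability bound is loose.

Earlier works have exhibited losses of other kinds. The minimax converse [2] optimizes the output distribution instead of using $P_Y$. Polyanskiy [6] showed that this improves the third-order term from $\frac12\log n$ to $0$ on the binary erasure channel, which is singular. Barman and Fawzi [7] determined the worst one-shot gap for the minimax converse, using channels of growing size. At $\epsilon=0$, non-product inputs are known to help in the related problem of zero-error list decoding [8]. We know of no earlier DMC of positive dispersion on which the third-order term of $\overline D_n(\epsilon)$ at fixed $\epsilon$ exceeds $\frac12\log n$.

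We construct nonsingular DMCs for which, at every fixed $\epsilon$,

$$\overline D_n(\epsilon)=A_n+\log n+O(1),\qquad \underline D_n(\epsilon)=A_n+\tfrac12\log n+O(1).$$

On these channels the supremum exchanges the roles of the two bounds. The achievability bound cannot be improved by more than a constant, while the converse is too large by $\frac12\log n$. No DMC with positive minimal dispersion has a larger third-order term in the converse. Our channels have zeros in their transition matrices, and we do not attempt to characterize all channels with this behavior.

The proofs are elementary. We obtain the test $\Phi$ from a list decoder with variable list size, a notion due to Forney [9]. The input has the layered structure of a superposition code [10], a structure also known to help in mismatched decoding [11]. The new point is to choose the layers so that they become decodable on *opposite* sides of one noise level.

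Section II introduces the channels. Section III gives upper bounds, and Section IV constructs the input that meets them. Section V derives the asymptotic consequences. Section VI shows that the gain is out of reach of high-entropy inputs and, on the eight-letter channel, of symmetric ones.

## II. The Channel $W_{a,b,p}$

**Definition 1.** Let $a\ge0$ and $b\ge1$ be integers, and let $p\in(0,1)$ be such that $\omega=p/(1-p)$ satisfies

$$2^{-a}<\omega<2^{b-a}.\tag{2}$$

Put $k=a+b+2$. The channel $W_{a,b,p}$ has input and output alphabet $\mathbb F_2^k$. It adds to its input the noise

$$Z=\big(S,\ (1-S)U_1,\ SU_2,\ SU_3\big).$$

Here $S$ is Bernoulli($p$), the variables $U_1,U_2,U_3$ are uniform on $\mathbb F_2^a,\mathbb F_2^b,\mathbb F_2$, and all four are independent.

*Example 1.* For $a=0$, $b=1$ and $\frac12<p<\frac23$, the channel has eight letters. When $p=0.6$, the noise is $000$ with probability $0.4$ and each of $100,101,110,111$ with probability $0.15$.

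*Example 2.* For $p<\frac13$, take any $a$ with $2^{-a}<\omega$, and take $b=a-1$. Under the uniform input, the information density is that of the BSC with crossover probability $p$, plus $a$ bits. For the value $p=0.11$ used in [1], one can take $a=4$.

The two nonzero transition probabilities have ratio $2^\mu$, where $\mu=\log(2^{b+1-a}/\omega)>1$. Both occur for every output, so the channel is nonsingular. The uniform input achieves the capacity $C=k-H(Z)$, and $V=\mu^2p(1-p)$.

From here until the Appendix, $X$, $Y$ and $Z$ denote sequences of length $n$. We write such a sequence by components as $z=(s,z_1,z_2,z_3)$, and define its *truncations*

$$z^{[1]}=(s,z_1),\qquad z^{[2]}=(s,z_1,z_2).$$

A *pattern* is a sequence that the noise takes with positive probability. Its *weight* is the Hamming weight of $s$. The weight $T$ of $Z$ has distribution

$$B(w)=\binom nw p^w(1-p)^{n-w}.$$

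The patterns of weight $w$ have $N_1(w)$ distinct first truncations and $N_2(w)$ distinct second truncations, and there are $N(w)$ such patterns, where

$$N_1(w)=\binom nw2^{a(n-w)},\qquad N_2(w)=2^{bw}N_1(w),\qquad N(w)=2^wN_2(w).$$

These functions are zero for $w\notin\{0,\dots,n\}$. Let $Q_0$ be the uniform output distribution. Whatever the input, when $T=w$ we have

$$\log\frac{W(Y|X)}{Q_0(Y)}=\gamma_w:=\log\frac{2^{kn}B(w)}{N(w)}=nC-\mu(w-np).\tag{3}$$

Condition (2) says that, near $w=np$, the count $N_1$ decreases while $N_2$ increases. To quantify this, set

$$\lambda=\min\{2^a\omega,\ 2^{b-a}/\omega,\ 2\}^{1/3}\in(1,2^{1/3}].$$

**Lemma 1** (Properties of the Counts). *There exist $\eta>0$ and $n_0$ such that the following hold for all $n\ge n_0$, all integers $\tau$ with $|\tau-np|\le2\eta n$, and all integers $j\ge0$.*

1. $B(\tau\pm j)\le\lambda^jB(\tau)$.
2. $N_1(\tau+j)\le\lambda^{-2j}N_1(\tau)$.
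3. $N_2(\tau-j)\le\lambda^{-2j}N_2(\tau)$.
4. *Changing $\tau$ by one changes $\log B(\tau)$ and $\log N(\tau)$ by at most $\mu+1$.*

*Proof.* The ratio $B(w+1)/B(w)=\omega(n-w)/(w+1)$ decreases in $w$. For small $\eta$ and large $n$ it lies in $[\lambda^{-1},\lambda]$ whenever $|w-np|\le3\eta n$. It is therefore at most $\lambda$ for all $w\ge\tau$, and at least $\lambda^{-1}$ for all $w<\tau$. This gives 1). The corresponding ratios for $N_1$, $N_2$ and $N$ equal this one multiplied by

$$1/(2^a\omega)\le\lambda^{-3},\qquad 2^{b-a}/\omega\ge\lambda^3,\qquad 2^\mu,$$

respectively. This gives the other three statements. ∎

## III. The Upper Bounds

We begin with a lemma valid for every channel. It collects standard change-of-measure steps; compare [12] and [5, Lemma 2]. We use the fact that, for any output distribution $Q$ and any $v>0$,

$$\Pr[P_Y(Y)<vQ(Y)]\le v.\tag{4}$$

**Lemma 2.** *Suppose that $P_X$, $Q$, $\gamma$, $\epsilon\ge0$ and $\delta>0$ satisfy*

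$$\Pr[W(Y|X)\le2^\gamma Q(Y)]\ge\epsilon+\delta.$$

*Then*

$$D_0^\epsilon(P_{XY}\|P_X\times Q)\le\gamma+\log\frac1\delta,\tag{5}$$

$$D_0^\epsilon(P_{XY}\|P_X\times P_Y)\le\gamma+2\log\frac2\delta.\tag{6}$$

*Proof.* Let $\mathcal E$ be the event in the hypothesis. Every test with $\sum\Phi P_{XY}\ge1-\epsilon$ satisfies $\sum_{\mathcal E}\Phi P_{XY}\ge\delta$. On $\mathcal E$ we have $P_X\times Q\ge2^{-\gamma}P_{XY}$, which proves (5).

By (4) with $v=\delta/2$, the hypothesis also holds with $(Q,\gamma,\delta)$ replaced by $(P_Y,\gamma+\log\frac2\delta,\frac\delta2)$. Applying (5) to this triple gives (6). ∎

**Theorem 1** (Upper Bounds). *On $W_{a,b,p}$, if $0\le w<n$ and $\epsilon\le\Pr[T>w]$, then*

$$\log M_n^*(\epsilon)\le\log\frac{2^{kn}}{N(w)},\qquad \overline D_n(\epsilon)\le\log\frac{2^{kn}}{N(w)B(w)}+2.$$

*Proof.* We have $\Pr[T\ge w]\ge\epsilon+B(w)$. By (3), Lemma 2 applies to every $P_X$ with $Q=Q_0$, $\gamma=\gamma_w$ and $\delta=B(w)$. The second bound is then (6). The first follows from (5) and the minimax converse [2, Theorem 27], by which

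$$\log M_n^*(\epsilon)\le\sup_{P_X}D_0^\epsilon(P_{XY}\|P_X\times Q)$$

for every $Q$. ∎

## IV. A Coded Input Distribution

Let $r$ be the smallest integer with $2^r\ge3(1-\lambda^{-1})^{-2}$. It does not depend on $n$.

**Theorem 2** (Coded Input). *On $W_{a,b,p}$, let $n\ge n_0$, let $\tau$ be an integer with $|\tau-np|\le2\eta n$, and let $\epsilon'=\Pr[T\ge\tau]$. There is a linear code such that the uniform distribution $P_X$ on it satisfies*

$$D_0^{\epsilon'}(P_{XY}\|P_X\times P_Y)\ge\log\frac{2^{kn}}{N(\tau)B(\tau)}-2r-4.\tag{7}$$

The idea is to let the receiver estimate $T$, even when it cannot decode. We impose just enough parity checks to identify $Z^{[1]}$ and $Z^{[2]}$ at weight $\tau$. Because $N_2$ increases, $Z^{[2]}$ is identified when the noise is *lighter* than $\tau$. Because $N_1$ decreases, $Z^{[1]}$ is identified when the noise is *heavier* than $\tau$. The receiver can therefore reserve its long lists for the rare outputs with $T$ close to $\tau$.

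*Proof.* Put

$$r_1=\lceil\log N_1(\tau)\rceil+r,\qquad r_2=b\tau+r.$$

For binary matrices $H_1$ and $H_2$ with $r_1$ and $r_2$ rows, let

$$\mathcal C=\{x: H_1x^{[1]}=0,\ H_2x^{[2]}=0\}.$$

Whatever the matrices,

$$|\mathcal C|\ge2^{kn-r_1-r_2}\ge\frac{2^{kn-2r-1}}{N_2(\tau)}.\tag{8}$$

Let $P_X$ be uniform on $\mathcal C$. For each $y$ with $P_Y(y)>0$, define:

- $u(y)$, the *largest* weight of a pattern $z$ with $H_1z^{[1]}=H_1y^{[1]}$;
- $\ell(y)$, the *smallest* weight of a pattern $z$ with $y+z\in\mathcal C$;
- $\hat z(y)$, a pattern attaining $\ell(y)$, with ties broken lexicographically.

If $\ell(y)+u(y)\le2\tau$, let

$$\mathcal L(y)=\{y+z:\ z\text{ is a pattern and }z^{[2]}=\hat z(y)^{[2]}\}.$$

For every other $y$, let $\mathcal L(y)$ be empty. A nonempty list consists of exactly $2^{\ell(y)}$ codewords. We use the test $\Phi(x,y)=1\{x\in\mathcal L(y)\}$.

We first bound the acceptance probability under $P_X\times P_Y$, for arbitrary $H_1$ and $H_2$. The true noise is a candidate in the definitions of both $\ell$ and $u$, so

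$$\ell(Y)\le T\le u(Y).$$

Hence, whenever the list is nonempty,

$$\ell(Y)\le\min\{T,\,2\tau-T\}=\tau-|T-\tau|.$$

Part 1) of Lemma 1 and $\lambda\le2^{1/3}$ now give

$$\mathbb E|\mathcal L(Y)|\le2^\tau B(\tau)\sum_{j\in\mathbb Z}\Big(\frac\lambda2\Big)^{|j|}\le5\cdot2^\tau B(\tau).$$

Together with (8), this yields

$$\sum\Phi\,(P_X\times P_Y)=\frac{\mathbb E|\mathcal L(Y)|}{|\mathcal C|}\le2^{2r+4}\,\frac{N(\tau)B(\tau)}{2^{kn}}.\tag{9}$$

It remains to find matrices for which $\Pr[X\notin\mathcal L(Y)]\le\epsilon'$. Choose all their entries independently and uniformly. Suppose the noise is a pattern $z$ of weight $\tau-j$, where $j\ge0$. Consider two events, which depend only on $z$ and the matrices:

- $\mathcal E_1$: some pattern $z'$ of weight greater than $\tau+j$ has $H_1z'^{[1]}=H_1z^{[1]}$.
- $\mathcal E_2$: some pattern $z'$ of weight at most $\tau-j$ has $z'^{[2]}\ne z^{[2]}$ and $z+z'\in\mathcal C$.

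If neither occurs, then $u(Y)\le\tau+j$, $\ell(Y)=\tau-j$ and $\hat z(Y)^{[2]}=z^{[2]}$. The transmitted codeword is then on the list.

Every candidate in $\mathcal E_1$ has $z'^{[1]}\ne z^{[1]}$. A union bound over first truncations and part 2) of Lemma 1 give

$$\Pr(\mathcal E_1)\le2^{-r_1}\sum_{i>j}N_1(\tau+i)\le\frac{2^{-r}\lambda^{-2j}}{1-\lambda^{-2}}.$$

For $\mathcal E_2$ we take a union bound over second truncations. A candidate with $z'^{[1]}\ne z^{[1]}$ passes all checks with probability $2^{-r_1-r_2}$. There are at most $2^{b(\tau-j)}$ candidates with $z'^{[1]}=z^{[1]}$, and each passes with probability $2^{-r_2}$. By part 3) of Lemma 1 and $\lambda^2\le2^b$,

$$\Pr(\mathcal E_2)\le2^{-r_1-r_2}\sum_{i\ge j}N_2(\tau-i)+2^{-r-bj}\le\frac{2\cdot2^{-r}\lambda^{-2j}}{1-\lambda^{-2}}.$$

Averaged over the matrices, the probability that $X\notin\mathcal L(Y)$ is thus at most

$$\Pr[T>\tau]+\frac{3\cdot2^{-r}}{1-\lambda^{-2}}\sum_{j\ge0}B(\tau-j)\lambda^{-2j}\le\Pr[T>\tau]+B(\tau)=\epsilon',$$

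where we used part 1) of Lemma 1 and the choice of $r$. Some pair of matrices does at least as well as this average. For that pair $\Phi$ is admissible in the definition of $D_0^{\epsilon'}$, and (9) proves (7). ∎

## V. Asymptotic Analysis

Theorems 1 and 2 match up to a constant, uniformly in the error probability over a range that reaches exponentially small values. Let $t=t(n,\epsilon)$ be the smallest integer with $\Pr[T>t]\le\epsilon$, and put

$$L=\log\frac{2^{kn}}{N(t)}.$$

**Theorem 3** (Both Bounds up to a Constant). *On $W_{a,b,p}$, for all sufficiently large $n$ and all $\epsilon$ with $|t-np|\le\eta n$,*

$$\underline D_n(\epsilon)=L+O(1),\qquad \log M_n^*(\epsilon)=L+O(1),$$

$$\overline D_n(\epsilon)=L+\log\frac1{B(t)}+O(1).$$

*The implied constants depend only on $a$, $b$ and $p$.*

*Proof.* By part 4) of Lemma 1, we may shift the arguments of $B$ and $N$ by up to two at a cost of $O(1)$. Theorem 1 with $w=t-1$ then gives the upper bounds on $\log M_n^*$ and $\overline D_n$.

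Next apply Theorem 2 with $\tau=t+2$. Here

$$\epsilon'=\Pr[T>t]-B(t+1)\le\epsilon-B(t+1).$$

Consequently,

$$\overline D_n(\epsilon)\ge\overline D_n(\epsilon')\ge L+\log\frac1{B(t)}-O(1),$$

$$\underline D_n(\epsilon)\ge\overline D_n(\epsilon')+\log B(t+1)\ge L-O(1).$$

The remaining inequalities follow from $\underline D_n\le\log M_n^*$. ∎

We now fix $\epsilon$. The minimal dispersion $V_{\min}$ of a DMC is the smallest conditional information variance among its capacity-achieving inputs.

**Theorem 4** (The Largest Third-Order Term). *Fix $\epsilon\in(0,1)$.*

1. *Every DMC with $V_{\min}>0$ satisfies $\overline D_n(\epsilon)\le A_n+\log n+O(1)$.*
2. *Every channel $W_{a,b,p}$ satisfies*

$$\overline D_n(\epsilon)=A_n+\log n+O(1),$$

$$\underline D_n(\epsilon)=\log M_n^*(\epsilon)+O(1)=A_n+\tfrac12\log n+O(1).$$

*Proof.* For 1) we use an estimate established by Tomamichel and Tan in the proof of [5, Proposition 8]. If $V_{\min}>0$, there are output distributions $Q^{(n)}$ and a constant $K$ such that, for all large $n$ and all $x$,

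$$\Pr\big[W(Y|x)\le2^{A_n+K}Q^{(n)}(Y)\,\big|\,X=x\big]\ge\epsilon+n^{-1/2}.$$

Now apply (6) with $\delta=n^{-1/2}$.

For 2), the Berry–Esseen theorem gives $t=np-\xi_\epsilon\sqrt{np(1-p)}+O(1)$. The local limit theorem then gives $B(t)=\Theta(n^{-1/2})$. By (3),

$$\gamma_t=A_n+O(1),\qquad L=\gamma_t+\log\frac1{B(t)}=A_n+\tfrac12\log n+O(1).\tag{10}$$

Substituting in Theorem 3 completes the proof. ∎

*Remark.* The expansion of $\log M_n^*$ at fixed $\epsilon$ is already known [4], [5]. What is new is that $\underline D_n$ attains it. For each input, the dependence-testing bound of [2] is at least as tight as the achievability bound in (1); see [13, Section III]. It therefore also attains the optimal third-order term on these channels.

*Remark.* Theorem 3 also covers $\epsilon=2^{-nE}$ for sufficiently small fixed $E>0$. In that case $t/n$ tends to a limit slightly above $p$, so $B(w)$ decays geometrically for $w\ge t$. Since $B(t+1)\le\epsilon<\Pr[T\ge t]$, we get $B(t)=\Theta(\epsilon)$. Thus the achievability bound remains optimal up to a constant, and

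$$\overline D_n(\epsilon)=\log M_n^*(\epsilon)+\log\frac1\epsilon+O(1).$$

By (1), every channel satisfies $\overline D_n(\epsilon)\le\log M_n^*(2\epsilon)+\log\frac1\epsilon$ for $\epsilon<\frac12$. Our channels meet this inequality up to a constant.

## VI. Comparison with High-Entropy and Symmetric Inputs

For the minimax converse on a memoryless channel, it suffices to consider permutation-invariant inputs [6]. We show that the analogous restriction in (1) can forfeit the entire gain. The key is the following anti-concentration estimate.

**Lemma 3.** *For each $W_{a,b,p}$ there are constants $\kappa>0$ and $K_1$ with the following property. For any $n$ and $P_X$, let $\mathcal G=\{x:P_X(x)\le2^{-(k-\kappa)n}\}$. Then, for every integer $w$ and every set $\mathcal A$ of outputs,*

$$\Pr[X\in\mathcal G,\ T=w,\ Y\in\mathcal A]\le K_1\sqrt{P_Y(\mathcal A)/n}.$$

The proof is given in the Appendix.

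**Theorem 5** (Restricted Inputs). *Fix $W_{a,b,p}$ and $\epsilon\in(0,1)$. There is a constant $K$ such that the following holds for all large $n$. Suppose that either*

1. $\max_xP_X(x)\le2^{-(k-\kappa)n}$*, or*
2. $a=0$ *and $P_X$ is invariant under permutations of the $n$ coordinates.*

*Then*

$$D_0^\epsilon(P_{XY}\|P_X\times P_Y)\le A_n+\tfrac12\log n+K,$$

$$\sup_{0\le\epsilon'<\epsilon}\Big\{D_0^{\epsilon'}(P_{XY}\|P_X\times P_Y)-\log\frac1{\epsilon-\epsilon'}\Big\}\le A_n+K.$$

*The uniform input attains both bounds up to a constant.*

*Proof.* Write $\imath=\log\big(W(Y|X)/P_Y(Y)\big)$. It suffices to find $\gamma=A_n+O(1)$, independent of $P_X$, such that

$$\Pr[\imath\le\gamma]\ge\epsilon+n^{-1/2}.\tag{11}$$

Indeed, both inequalities then follow from (5) with $Q=P_Y$. For the first take $\delta=n^{-1/2}$. For the second take smoothing parameter $\epsilon'$ and $\delta=\epsilon-\epsilon'$.

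By the local limit theorem there is a constant $j_0$ such that $w_0=t-j_0$ satisfies

$$\Pr[T\ge w_0]\ge\epsilon+3n^{-1/2}$$

for all large $n$. Put $\gamma=\gamma_{w_0}+h$, with a constant $h$ to be chosen. By (3) and (10), $\gamma=A_n+O(1)$.

If $T=w_0+j$ with $j\ge0$, and $\imath>\gamma$, then (3) and $\mu>1$ imply that $Y$ lies in

$$\mathcal A_j=\{y:P_Y(y)<2^{-h-j}Q_0(y)\}.$$

By (4), $P_Y(\mathcal A_j)\le2^{-h-j}$. Lemma 3 therefore gives, for a large enough constant $h$,

$$\Pr[X\in\mathcal G,\ T\ge w_0,\ \imath>\gamma]\le\frac{K_1}{\sqrt n}\sum_{j\ge0}2^{-(h+j)/2}\le n^{-1/2}.$$

In case 1), every input lies in $\mathcal G$, and (11) follows. In case 2), it remains to prove

$$\Pr[X\notin\mathcal G,\ \imath>\gamma]=O(1/n).\tag{12}$$

If $x\notin\mathcal G$, permutation invariance forces its type class to have fewer than $2^{(k-\kappa)n}$ elements. For large $n$, its type $P_x$ then has entropy at most $k-\kappa/2$.

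When $a=0$, the characters of $\mathbb F_2^k$ diagonalize the channel matrix, with eigenvalues $1$, $1-2p$ and $1-p$. These are nonzero, because (2) gives $p>\frac12$. Hence only the uniform input produces a uniform output, and only the uniform input achieves capacity. By compactness there is $\zeta>0$ such that $I(P_x,W)\le C-3\zeta$ for all $x\notin\mathcal G$.

Given $X=x$, the random variable

$$\log\frac{W(Y|x)}{(P_xW)^{\times n}(Y)}$$

has mean $nI(P_x,W)$. Its variance is $O(n)$ uniformly in $x$, because $v\log^2v$ is bounded on $[0,1]$. By Chebyshev's inequality it exceeds $n(C-2\zeta)$ with probability $O(1/n)$.

Let $Q$ be the uniform mixture of $(PW)^{\times n}$ over all types $P$, so that $Q\ge(n+1)^{-2^k}(P_xW)^{\times n}$. By (4), $P_Y(Y)\ge Q(Y)/n$ except with probability $1/n$. Hence

$$\Pr[X\notin\mathcal G,\ \imath>n(C-\zeta)]=O(1/n).$$

This implies (12), since $\gamma=nC-O(\sqrt n)$.

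Finally, for the uniform input, accept exactly when $x+y$ is a pattern of weight at most $t+1$. Under $P_{XY}$ this test rejects with probability at most $\epsilon-B(t+1)$. Under $P_X\times P_Y$, by part 3) of Lemma 1, it accepts with probability at most $2^{1-kn}N(t+1)$. The last claim now follows from (10). ∎

Theorems 4 and 5 give the following third-order terms for $W_{a,b,p}$ at fixed $\epsilon$.

| | Uniform input | Best input |
|---|---|---|
| Converse expression | $\frac12\log n$ | $\log n$ |
| Achievability bound | $0$ | $\frac12\log n$ |

The true third-order term is $\frac12\log n$. For Example 2 with $p=0.11$ and $a=4$, the uniform-input values of both bounds are exactly those of the BSC considered in [1], plus $4n$ bits. On this channel the supremum adds a further $\frac12\log n+O(1)$ to each. We make no claim about the supremum for the BSC itself.

## Appendix

We prove Lemma 3 by Fourier inversion, as in the classical local limit theorem. To make a linear entropy deficit affordable, we use norms with exponent close to one, in the spirit of [14].

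We start with one channel use. For $\theta\in\mathbb R$ and $f:\mathbb F_2^k\to\mathbb C$, define

$$(K_\theta f)(y)=\mathbb E\big[e^{\mathrm i\theta S}f(y+Z)\big],\qquad q=1+\sin^2\theta.$$

Let $\rho$ be the smallest nonzero noise probability, and put $\kappa=2^{-k-6}\rho^2$. We claim that

$$\sum_y|K_\theta f(y)|^q\le2^{-2\kappa\sin^2\theta}\sum_x|f(x)|^q.\tag{13}$$

Let $g=|f|$, normalized so that $\max g=1$. The triangle inequality and Jensen's inequality give, for each $y$,

$$|K_\theta f(y)|^q\le\big(K_0g(y)\big)^q\le K_0(g^q)(y).\tag{14}$$

The right side sums to $\sum g^q\le2^k$. Since $1-v\le2^{-v}$ for $v\ge0$, it suffices to find one $y$ at which one of the two inequalities has slack at least $\rho^2\sin^2\theta/32$.

Call two letters $x,x'$ *opposite* if their first bits differ. For such letters $x+x'=\zeta_0+\zeta_1$, where $\zeta_0$ and $\zeta_1$ are noise values with $S=0$ and $S=1$, respectively. Both letters therefore reach the two outputs

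$$y=x+\zeta_0=x'+\zeta_1,\qquad y'=x+\zeta_1=x'+\zeta_0.$$

Suppose first that $\min g\le\frac12$. Then some opposite pair has $|g(x)-g(x')|\ge\frac14$. Indeed, either a minimizer and a maximizer of $g$ are opposite, or we can compare both with a letter opposite to them. The function $v\mapsto v^q-\frac{q-1}2v^2$ is convex on $[0,1]$. Hence the slack in the second inequality of (14) at $y$ is at least

$$\frac{q-1}2\operatorname{Var}g(y+Z)\ge\frac{\rho^2\sin^2\theta}{32}.$$

Suppose next that $\min g>\frac12$. Take any opposite pair, and let $\alpha=\arg f(x')-\arg f(x)$. The terms of $K_\theta f$ coming from $\zeta_0$ and $\zeta_1$ differ in phase by $\theta+\alpha$ at $y$, and by $\theta-\alpha$ at $y'$. Since

$$\cos(\theta+\alpha)+\cos(\theta-\alpha)\le2|\cos\theta|\le2-\sin^2\theta,$$

one of these cosines is at most $1-\frac12\sin^2\theta$. Both terms have modulus at least $\rho/2$. Expanding the squares at the corresponding output therefore gives

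$$(K_0g)^2-|K_\theta f|^2\ge\frac{\rho^2\sin^2\theta}4.$$

For $0\le v\le v'\le1$ we have $v'^q-v^q\ge\frac12(v'^2-v^2)$. The first inequality of (14) thus has slack at least $\rho^2\sin^2\theta/8$. This proves (13).

Now consider $n$ uses. Put $f=P_X1_{\mathcal G}$ and $f_\theta=K_\theta^{\otimes n}f$, so that

$$f_\theta(y)=\mathbb E\big[e^{\mathrm i\theta T}1\{X\in\mathcal G,\ Y=y\}\big].$$

By the definition of $\mathcal G$, we have $\sum f^q\le2^{-(k-\kappa)n(q-1)}$. Apply Hölder's inequality, and then (13) in one coordinate at a time:

$$\Big(\sum_y|f_\theta(y)|\Big)^q\le2^{kn(q-1)}\sum_y|f_\theta(y)|^q\le2^{kn(q-1)}\,2^{-2\kappa n\sin^2\theta}\sum_xf(x)^q\le2^{-\kappa n\sin^2\theta}.$$

As $q\le2$, it follows that $\sum_y|f_\theta(y)|\le2^{-\kappa n\sin^2\theta/2}$. We also have $|f_\theta(y)|\le P_Y(y)$. Taking the geometric mean of the two resulting bounds gives

$$\sum_{y\in\mathcal A}|f_\theta(y)|\le\sqrt{P_Y(\mathcal A)}\;2^{-\kappa n\sin^2\theta/4}.$$

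Finally, Fourier inversion yields

$$\Pr[X\in\mathcal G,\ T=w,\ Y\in\mathcal A]=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\mathrm i\theta w}\sum_{y\in\mathcal A}f_\theta(y)\,\mathrm d\theta\le\frac{\sqrt{P_Y(\mathcal A)}}{2\pi}\int_{-\pi}^{\pi}2^{-\kappa n\sin^2\theta/4}\,\mathrm d\theta.$$

The last integral is $O(n^{-1/2})$, which proves Lemma 3. ∎
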